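# The Narrowest Entropy Bounds on the Optimal F-Score, and Tight Multi-Class Bounds on F-Score, BER, and Cost-Sensitive Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The inequalities of Fano and of Hellman and Raviv confine the Bayes error rate between two functions of the conditional entropy. Zhao, Edakunni, Pocock and Brown (2013) proved two-class counterparts for cost-sensitive risk, balanced error rate (BER) and F-score. They asked for an extension to more classes, and for an information measure suited to F-score. We address both problems. For any number of classes, we derive tight bounds for class-dependent costs, for BER and for micro-averaged F-score. We then optimize the F-score bounds over the entropy itself. For two classes and every positive prior $\pi$, we determine *exactly* the smallest possible ratio between monotone upper and lower bounds on the optimal F-score. This ratio lies between $(4\pi)^{-1/3}$ and $(4\pi)^{-1/3}+1$, and it is attained by a sum of at most two cost-sensitive risks. For Shannon's entropy the ratio is at least of order $1/(\pi\ln(1/\pi))$. Finally, selecting features by the Gini index secures the square of the best available F-score under every prior, and no measure secures a smaller power.

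**Keywords:** F-score, balanced error rate, cost-sensitive risk, conditional entropy, multi-class problem, feature selection

## 1. Introduction

Fano's inequality (Fano, 1961) bounds the Bayes error rate from below in terms of the conditional entropy of the label given the features. Upper bounds were found by Kovalevsky (1968), Tebbe and Dwyer (1968) and Hellman and Raviv (1970); see also Feder and Merhav (1994). The bounds are monotone, and this supports the *Infomax* rule of selecting the features with the smallest conditional entropy. Later work treated other entropies and prescribed priors (Ben-Bassat, 1978; Ho and Verdú, 2010; Sason and Verdú, 2018; Sakai, 2020).

Zhao et al. (2013) changed the performance criterion. Their Theorems 7, 11 and 15 give tight two-class bounds for the minimum cost-sensitive risk, the minimum balanced error rate and the maximum F-score $\overline{\rm FSC}$. The last of these reads
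$$0\le H(\mathsf y|\mathsf x)\le h\Big(\frac{\overline{\rm FSC}}{2-\overline{\rm FSC}}\Big),\tag{1}$$
where $h$ is the symmetric concave function that defines the entropy. Thus a small entropy does not force a large F-score. They left open the multi-class case and the search for a proper information measure for F-score.

Several results bear on the second problem. For two classes, a given $h$ and a given prior, tight bounds can be read from Equations (75) and (78) of Zhao et al. (2013); these are related to the generalized Pinsker inequalities of Reid and Williamson (2011). Puthiya Parambath et al. (2014) reduced F-score maximization to a search over a family of cost-sensitive problems. This reduction has been used for feature selection (Liu et al., 2019) and to bound the attainable F-score (Bascol et al., 2019). Nguyen et al. (2009) and Duchi et al. (2018) characterized the losses that order all quantizations of the data identically. As far as we know, the following question has remained unanswered: *how closely can a single conditional entropy determine the optimal F-score, and which entropy does this best?*

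Our main result, Theorem 8, answers it for every two-class prior. It gives the least $K$ for which some function $h$ and some non-increasing function $\varphi$ satisfy
$$\varphi\big(H(\mathsf y|\mathsf x)\big)\le\overline{\rm FSC}\le K\,\varphi\big(H(\mathsf y|\mathsf x)\big)\tag{2}$$
on all tasks with that prior, and it constructs an optimal $h$.

### 1.1 Paper Outline

Section 2 fixes notation, and Section 3 collects three operations on tasks. Sections 4, 5 and 6 derive the tight multi-class bounds for cost-sensitive risk, BER and F-score. Section 7 proves the main theorem and the cube-root estimate of $K$; the latter also covers several rare positive classes. Section 8 compares the optimal measure with Shannon's entropy and the Gini index, and Section 9 concludes. Two proofs are placed in the appendices.

## 2. Background

This section introduces tasks, entropies and the three performance criteria. All logarithms are natural.

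### 2.1 Classification Tasks and Conditional Entropy

A *task* is a joint distribution of a feature $\mathsf x$ and a label $\mathsf y$ from a finite set. Its *posterior* is the random probability vector $\eta$ with $\eta_y=\Pr\{\mathsf y=y\mid\mathsf x\}$, and its *prior* is $\boldsymbol\pi=\mathbb E\eta$. Every quantity below depends only on the law of $\eta$. Every law on the probability simplex occurs (take $\mathsf x=\eta$), so we may describe a task by assigning weights to posteriors. A task with a single posterior is called *featureless*. The vertex of the simplex belonging to class $y$ is written $\delta_y$.

An *entropy function* is a continuous concave function $h$ on the simplex that vanishes at the vertices. The conditional entropy of a task $P$ is $H(P)=H(\mathsf y|\mathsf x)=\mathbb E\,h(\eta)$. The homogeneous extension $\tilde h(z)=\|z\|_1\,h(z/\|z\|_1)$, with $\tilde h(0)=0$, is concave on the non-negative orthant. Shannon's binary entropy is denoted by $h_{\rm bin}$.

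### 2.2 Cost-Sensitive Risk and Balanced Error Rate

Let the classes be $1,\dots,m$, with $m\ge2$, and let an error on class $y$ cost $c_y>0$. The minimum risk over all classifiers is
$$\underline{\rm CSR}=\mathbb E\,e(\eta),\qquad e(\eta)=\sum_yc_y\eta_y-\max_yc_y\eta_y .$$
The balanced error rate is the average of the $m$ within-class error rates. It corresponds to the prior-dependent costs $c_y=1/(m\pi_y)$, so its minimum satisfies
$$m(1-\underline{\rm BER})=\mathbb E\max_y\,(\eta_y/\pi_y).\tag{3}$$

### 2.3 F-Score

For F-score we use a negative class $0$ and positive classes $1,\dots,m$, with $m\ge1$. Put
$$\pi=\Pr\{\mathsf y\ne0\}>0,\qquad\pi_{\max}=\max_{y\ge1}\pi_y,\qquad q=q(\eta)=\max_{y\ge1}\eta_y .$$
The micro-averaged F-score of a classifier $\hat y$ is the harmonic mean of its precision and recall:
$${\rm FSC}=\frac{2\Pr\{\hat y=\mathsf y\ne0\}}{\pi+\Pr\{\hat y\neq0\}}.$$
The two-class problem is the case $m=1$, where we identify $\eta$ with $\eta_1$. For that case the next lemma is due to Zhao et al. (2013); see also Lipton et al. (2014). The argument is the reduction of Puthiya Parambath et al. (2014).

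**Lemma 1** *The maximum F-score is $\overline{\rm FSC}=2\theta$, where $\theta$ is the unique root of*
$$\Delta(\theta):=\mathbb E(q-\theta)^+-\pi\theta=0.\tag{4}$$
*It is attained by predicting a most probable positive class if $q>\theta$, and class $0$ otherwise.*

**Proof** For every $\theta$ and every classifier, $\Pr\{\hat y=\mathsf y\ne0\}-\theta\Pr\{\hat y\ne0\}\le\mathbb E(q-\theta)^+$, with equality for the stated classifier. So an F-score of at least $2\theta$ is attainable exactly when $\Delta(\theta)\ge0$. The function $\Delta$ is continuous and strictly decreasing, and $\Delta(0)>0>\Delta(1)$. ■

Always predicting the largest positive class shows that
$$\overline{\rm FSC}\ge\frac{2\pi_{\max}}{1+\pi}\ge\frac{2\pi}{m(1+\pi)}.\tag{5}$$

## 3. Mixing, Merging and Splitting Tasks

We use the convex hull method of Kovalevsky (1968) and Zhao et al. (2013) in the form of three operations.

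*Mixing* two tasks takes a convex combination of the laws of their posteriors. The prior, $H$, $\underline{\rm CSR}$ and $\Delta(\theta)$ are all affine under mixing, and so is $\underline{\rm BER}$ when the priors agree. Hence, once a lower and an upper bound on $H$ are attained, every value between them is attained too.

*Merging* replaces all posteriors on an event by their average. It keeps the prior and, by Jensen's inequality, does not decrease $H$.

*Splitting* goes in the opposite direction.

**Lemma 2** *Let finitely many polytopes, contained in the simplex, cover it, and let $V$ be the set of their vertices. Let a function $e$ be affine on each polytope. For every task there is a task with posteriors in $V$ that has the same prior, the same value of $\mathbb E\,e(\eta)$, and no larger $H$.*

**Proof** Triangulate each polytope using only its vertices, and list the resulting simplices. Write $\eta$ in barycentric coordinates in the first simplex containing it. Give each point of $V$ the expectation of its coordinate as weight. This preserves $\mathbb E\eta$ and $\mathbb E\,e(\eta)$, and the concavity of $h$ gives the last claim. ■

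## 4. Bounds on the Minimum Cost-Sensitive Risk

Let $h$ be a symmetric entropy function, and order the classes so that $c_1\ge\dots\ge c_m$. For a nonempty set $S$ of classes put $A(S)=\sum_{y\in S}1/c_y$. Let $\eta^S$ have the coordinates $1/(c_yA(S))$ on $S$ and $0$ elsewhere. Then $e(\eta^S)=(|S|-1)/A(S)$.

We begin with the lower bound. Each ordering of the numbers $c_y\eta_y$ defines a simplex on which $e$ is linear. Its vertices are the points $\eta^S$, where $S$ runs through the initial segments of the ordering. By Lemma 2, the tight lower bound on $H$ is the lower convex hull of the $2^m-1$ points
$$p_S=\big[(|S|-1)/A(S),\ h(\eta^S)\big].$$
Most of these points are redundant. Call $S$ *two-tailed* if its complement is a possibly empty set of consecutive integers. There are $m(m+1)/2$ nonempty two-tailed sets.

**Lemma 3** *The points $p_S$ with $S$ two-tailed have the same lower convex hull as all the points $p_S$.*

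**Proof** Among sets of size $k$, the set $\{1,\dots,k\}$ has the largest abscissa, and $\{1\}$ has abscissa $0$. So both hulls are defined on the same interval. It remains to show that a line below the two-tailed points is below all points. For this it suffices that, for all real $\lambda$ and $\alpha$,
$$J(S)=A(S)h(\eta^S)-\lambda(|S|-1)-\alpha A(S)$$
attains its minimum over nonempty sets at a two-tailed set. By continuity we may assume that the costs are distinct.

Choose a minimizer $S$ with the largest sum of elements. If it is not two-tailed, there are $i<y<j$ with $y\in S$ and $i,j\notin S$. Regard $J(S)$ as a function $\chi$ of the single number $1/c_y$. It is concave because $\tilde h$ is. By symmetry, replacing $y$ by $i$ or by $j$ gives the value $\chi(1/c_i)$ or $\chi(1/c_j)$. The choice of $S$ yields $\chi(1/c_i)\ge\chi(1/c_y)$ and $\chi(1/c_j)>\chi(1/c_y)$. Since $1/c_i<1/c_y<1/c_j$, this contradicts concavity. ■

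For the upper bound, let $u$ be the uniform vector, which maximizes $h$. Define
$$H_+(r)=\begin{cases}\max\{h(\eta):\sum_{y\ge2}c_y\eta_y\le r\}&\text{if }r\le e(u),\\[2pt]\max\{h(\eta):e(\eta)\ge r\}&\text{if }r\ge e(u).\end{cases}\tag{6}$$
Consider a task with $\underline{\rm CSR}=r$. In the first case, obtain $\eta'$ from $\eta$ by exchanging coordinate $1$ with a coordinate that maximizes $c_y\eta_y$. As $c_1$ is the largest cost, $\sum_{y\ge2}c_y\eta'_y\le e(\eta)$. Hence $H=\mathbb E\,h(\eta')\le h(\mathbb E\eta')\le H_+(r)$. In the second case the concavity of $e$ gives $e(\boldsymbol\pi)\ge r$, so $H\le h(\boldsymbol\pi)\le H_+(r)$.

Conversely, let $\eta$ be a maximizer in (6). In both cases $r$ lies between $e(\eta)$ and $e(u)$. Some point of the segment from $\eta$ to $u$ therefore has $e=r$, and its entropy is at least $h(\eta)$. The featureless task at this point attains the bound. We have proved the following.

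**Theorem 4 (tight bounds on $H$ in terms of $\underline{\rm CSR}$)** *Let $h$ be a symmetric entropy function and $0\le r\le\max e$. Over the $m$-class tasks with $\underline{\rm CSR}=r$, the range of $H$ is $[H_-(r),H_+(r)]$. Here $H_-$ is the lower convex hull of the $m(m+1)/2$ two-tailed points $p_S$, and $H_+$ is given by (6).*

For $m=2$ this is the symmetric case of Theorem 7 of Zhao et al. (2013). For equal costs and Shannon's entropy it gives the bounds of Fano and Kovalevsky.

## 5. Bounds on the Minimum Balanced Error Rate

Fix a prior with positive entries, and let $h$ be any entropy function. Put $\rho=m(1-\underline{\rm BER})\in[1,m]$. Write $\boldsymbol\pi(S)=\sum_{y\in S}\pi_y$, and let $\boldsymbol\pi^S$ be the prior conditioned on $S$.

For the costs $c_y=1/(m\pi_y)$ we have $\eta^S=\boldsymbol\pi^S$. By Lemma 2, only these posteriors are needed to minimize $H$. Write the weight of $\boldsymbol\pi^S$ as $x_S\,\boldsymbol\pi(S)$. The prior is correct exactly when $\sum_{S\ni y}x_S=1$ for every $y$, and (3) becomes $\sum_Sx_S=\rho$.

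To maximize $H$, merge each decision region of an optimal classifier. This gives a task described by the stochastic matrix $W_{yj}=\Pr\{\hat y=j\mid\mathsf y=y\}$, whose trace is $\rho$. Conversely, a stochastic matrix with trace at least $\rho$ defines a task with $m(1-\underline{\rm BER})\ge\rho$. The featureless task has $m(1-\underline{\rm BER})=1$ and the largest $H$ for this prior. Mixing with it reaches the value $\rho$ without decreasing $H$. This proves the next theorem.

**Theorem 5 (tight bounds on $H$ in terms of $\underline{\rm BER}$ and $\boldsymbol\pi$)** *Over the tasks with prior $\boldsymbol\pi$ and $m(1-\underline{\rm BER})=\rho$, the range of $H$ is the closed interval with endpoints*
$$\min\Big\{\sum_{S\ne\varnothing}x_S\,\boldsymbol\pi(S)\,h(\boldsymbol\pi^S):\ x\ge0,\ \sum_{S\ni y}x_S=1\text{ for all }y,\ \sum_{S\neq\varnothing}x_S=\rho\Big\},$$
$$\max\Big\{\sum_{j=1}^m\tilde h(\pi_1W_{1j},\dots,\pi_mW_{mj}):\ W\text{ row-stochastic},\ \operatorname{tr}W\ge\rho\Big\}.$$

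For Shannon's entropy, the upper endpoint is $h(\boldsymbol\pi)$ minus a classical rate-distortion function. Linear programs indexed by subsets, like the first one, also occur in the design of privacy mechanisms (Kairouz et al., 2016).

A simple formula for the lower endpoint should not be expected. In Shannon's case,
$$h(\boldsymbol\pi)-H=\sum_Sx_S\boldsymbol\pi(S)\ln\frac1{\boldsymbol\pi(S)}\le\ln\rho$$
by Jensen's inequality, with equality exactly when all the sets used have mass $1/\rho$. So at $\rho=2$ the lower endpoint equals $h(\boldsymbol\pi)-\ln2$ if and only if some set of classes has mass $1/2$. Deciding this is the NP-complete partition problem (Karp, 1972).

## 6. Bounds on the Maximum F-Score

Let $h$ be an entropy function that is symmetric in the positive classes. Fix the total positive mass $\pi$ and a number $\theta\in[\pi/(m(1+\pi)),1/2]$. By (5), no other value of $\overline{\rm FSC}/2$ can occur.

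Put $n=\min\{m,\lfloor1/\theta\rfloor\}$. Let $V_\theta$ consist of the following posteriors, written with $\eta_0$ first and with trailing zeros omitted:
$$\mathbf a_k=(1-k\theta;\underbrace{\theta,\dots,\theta}_{k})\quad(0\le k\le n),\qquad\mathbf u_k=(0;\underbrace{\tfrac1k,\dots,\tfrac1k}_{k})\quad(1\le k\le n),$$
and, if $n<m$, also $\mathbf b=(0;\theta,\dots,\theta,1-n\theta)$ with $n$ entries equal to $\theta$.

The function $(q-\theta)^+$ is affine on the polytopes $\{q\le\theta\}$ and $\{\eta_y=q\ge\theta\}$. We find their vertices in the coordinates $\eta_1,\dots,\eta_m$.

- The first polytope is the cube $[0,\theta]^m$ cut by $\sum_{j\ge1}\eta_j\le1$. Its vertices are vertices of the cube, of type $\mathbf a_k$, or cuts of its edges, of type $\mathbf b$.
- The second is the polyhedron $\{\eta_y\ge\theta,\ 0\le\eta_j\le\eta_y\}$ cut by the same half-space. The vertices of this polyhedron give the $\mathbf a_k$. Its bounded edges lie in $\eta_y=\theta$ and give $\mathbf b$. Its unbounded edges have all $\eta_j\in\{0,\eta_y\}$ and give the $\mathbf u_k$.

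Permuting the positive coordinates of a posterior changes none of $h$, $q$ and $\eta_0$. By Lemmas 1 and 2, the minimum of $H$ is therefore
$$\min\Big\{\sum_{\eta\in V_\theta}w_\eta h(\eta):\ w\ge0,\ \sum w_\eta=1,\ \sum w_\eta(1-\eta_0)=\pi,\ \sum w_\eta(q(\eta)-\theta)^+=\pi\theta\Big\}.\tag{7}$$

For the maximum, move a largest positive coordinate of each posterior to position $1$. Then merge each of the events $\{q\le\theta\}$ and $\{q>\theta\}$. This shows that $H$ is at most
$$\max\big\{(1-w)h(\alpha)+wh(\beta):\ (1-w)\alpha_0+w\beta_0=1-\pi,\ \ w(\beta_1-\theta)\ge\pi\theta\big\},\tag{8}$$
where $w\in[0,1]$ and $\alpha,\beta$ range over the simplex. A maximizer of (8) is a task with $\Delta(\theta)\ge0$. The featureless task at $(1-\pi;\pi/m,\dots,\pi/m)$ has $\Delta(\theta)\le0$ and the largest $H$ for this $\pi$. A mixture of the two has $\Delta(\theta)=0$ and attains (8). We obtain the following result.

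**Theorem 6 (tight bounds on $H$ in terms of $\overline{\rm FSC}$ and $\pi$)** *Let $h$ be an entropy function that is symmetric in the $m$ positive classes. Over the tasks with positive mass $\pi$ and $\overline{\rm FSC}=2\theta$, the range of $H$ is the closed interval from (7) to (8).*

The linear program (7) has at most $2m+1$ variables. For Shannon's entropy the bounds become explicit; the proof is in Appendix A.

**Corollary 7** *Let $H$ be Shannon's conditional entropy, and write $F=\overline{\rm FSC}=2\theta$.*

(a) *Let $\phi$ be the piecewise linear function through the points $[1/k,\ln k]$, $k\ge1$. For given $\pi$ and $F$, the tight lower bound is*
$$H\ge\begin{cases}\pi\,\phi(F)&\text{if }F>1/m,\\[2pt]\pi\Big(\ln m+\dfrac{(1-2m\theta)\,h_{\rm bin}(m\theta)}{m\theta(1-m\theta)}\Big)&\text{if }F\le1/m.\end{cases}$$

(b) *Let $s=mF/(2-mF)$ when $F\le\frac2{2m+1}$. For given $F<1$ and unrestricted prior, the tight upper bound is*
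$$H\le\begin{cases}h_{\rm bin}(s)+s\ln m&\text{if }F\le\frac2{2m+1},\\[2pt]\ln\min\limits_{0<x\le1}\max\big\{1+mx,\ x^{2-2/F}+x+(m-1)x^2\big\}&\text{if }F\ge\frac2{2m+1}.\end{cases}$$

For $m=1$, part (b) reduces to the upper bound in (1).

## 7. The Best Information Measure for F-Score

The lower bound $0$ in (1) arises by letting $\pi$ tend to zero. In feature selection, however, all candidates share one prior. We therefore fix the prior, with $0<\pi<1$, and look for the best $h$. We allow *every* bounded measurable function $h$ on the simplex, concave or not, and define
$$R(h,\boldsymbol\pi)=\sup\Big\{\frac{\overline{\rm FSC}(P)}{\overline{\rm FSC}(Q)}:\ P,Q\text{ have prior }\boldsymbol\pi,\ H(Q)\le H(P)\Big\}.$$

This number has two interpretations. Any two tasks with the same prior can be realized as two features of one problem, drawn independently given $\mathsf y$. So $R$ is the worst factor lost by selecting a feature with the smallest $H$. It is also the least $K$ for which (2) holds with a non-increasing $\varphi$. Indeed, (2) implies $R\le K$, and for the converse one takes $\varphi(z)=\inf\{\overline{\rm FSC}(Q):H(Q)\le z\}$.

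For $M>2$ put $\varepsilon=1/(M-1)$. For $2\le v\le M$ and $0\le g<1$ put
$$t_1=1+\frac{v-1}{1+(v-2)g},\qquad t_2=v+\frac g\varepsilon,\qquad t_3=2+\frac{(v-1)(1-\varepsilon)}{1-g},$$
and define
$$\Lambda(M)=\sup_{v,\,g}\ \min\Big\{\frac v{t_1},\ \frac M{t_2},\ \frac M{t_3}\Big\}.\tag{9}$$

**Theorem 8 (the narrowest bounds on $\overline{\rm FSC}$)** *For the two-class problem and every $\pi\in(0,1)$,*
$$\min_hR(h,\boldsymbol\pi)=\Lambda(1+1/\pi)>1 .$$
*The minimum is attained by a piecewise linear entropy function with at most two kinks.*

Such a function is a sum of at most two functions of the form $\min\{c_1\eta,c_0(1-\eta)\}$. The optimal conditional entropy is thus a sum of at most two minimum cost-sensitive risks. Since $\Lambda>1$, no measure orders all tasks exactly as the F-score does, whatever the prior.

The proof takes three lemmas. It is convenient to work with $T=2/\overline{\rm FSC}$. By (4) and (5),
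$$\mathbb E(Tq-1)^+=\pi,\qquad2\le T\le(1+\pi)/\pi_{\max},\tag{10}$$
and the equation determines $T$.

### 7.1 Four Tasks That Limit Every Measure

Fix $M>2$ and $v\in[2,M]$. Assume one of the following:

- (i) $m=1$ and $M=1+1/\pi$;
- (ii) $M=1/\pi_{\max}$ and $\pi v\le1$.

Let $\zeta$ be the posterior with $\zeta_y=\pi_y/(M\pi_{\max})$ for $y\ge1$, so that $q(\zeta)=1/M$. Let $a,b\ge0$ with $a+b\le1$ be such that
$$a(T-1)+b(T-v)^+=1\tag{11}$$
has a solution $T\le M$. Define the task $\mathcal T_v(a,b)$ by the following weights.

| Posterior | Weight |
|---|---|
| $\delta_y$, for each $y\ge1$ | $a\pi_y$ |
| $\frac1v\delta_y+(1-\frac1v)\delta_0$, for each $y\ge1$ | $bv\pi_y$ |
| $\zeta$ | $(1-a-b)M\pi_{\max}$ |
| $\delta_0$ | the remainder |

The remainder is $\pi[a(M-1)+b(M-v)-1]$ in case (i), and $a(1-\pi)+b(1-\pi v)$ in case (ii). It is non-negative in both cases. The task has prior $\boldsymbol\pi$, and by (10) its value of $T$ is the solution of (11). For any function $h$, its conditional entropy is affine in $(a,b)$.

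The level sets of $H$ in the $(a,b)$-plane are therefore parallel, while those of $T$ are not. The same mismatch underlies the paradox of Allais (1953) in utility theory.

**Lemma 9** *Assume (i) or (ii), and let $0\le g<1$. Put $t=t_2$ if $g\ge\varepsilon$, and $t=t_3$ otherwise. Then every $h$ satisfies $R(h,\boldsymbol\pi)\ge\min\{v/t_1,\ M/t\}$.*

**Proof** Since $R\ge1$, we may assume $t\le M$. Put $s=\varepsilon/g$ if $g\ge\varepsilon$, and $s=(1-\varepsilon)/(1-g)$ otherwise. Consider
$$Q_1=\mathcal T_v\Big(\frac1{v-1},\frac{v-2}{v-1}\Big),\qquad P_1=\mathcal T_v\Big(\frac{1+(v-2)g}{v-1},0\Big),$$
$$Q_2=\mathcal T_v(\varepsilon,0),\qquad P_2=\mathcal T_v(\varepsilon-sg,\ s).$$
Equation (11) gives $T(Q_1)=v$, $T(P_1)=t_1\le v$ and $T(Q_2)=M$.

If $g\ge\varepsilon$, then $P_2$ has $a=0$ and $b\le1$, and $T(P_2)=v+1/s=t_2$. If $g<\varepsilon$, then $P_2$ has $a+b=1$ and $0\le a\le\varepsilon$. Thus $a(v-1)\le1$, so the solution of (11) is at least $v$, and it equals $2+s(v-1)=t_3$. All four tasks therefore exist.

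In the $(a,b)$-plane,
$$P_1-Q_1=\tfrac{v-2}{v-1}\,(g,-1),\qquad P_2-Q_2=-s\,(g,-1).$$
As $H$ is affine, the two differences $H(P_i)-H(Q_i)$ cannot both be negative. For some $i$ we have $H(Q_i)\le H(P_i)$, and then $R\ge T(Q_i)/T(P_i)$. ■

### 7.2 Construction of the Optimal Entropy

Let $G:[1,\infty)\to[0,\infty)$ be continuous, convex, non-increasing and not constant. Put $f(q)=qG(1/q)$ and $f(0)=0$. The function $f$ is continuous, convex and non-decreasing. Since $q(\eta)$ is convex,
$$h_G(\eta)=G(1)(1-\eta_0)-f(q(\eta))$$
is an entropy function. Its conditional entropy is $H=\pi(G(1)-I)$, where $I=\mathbb Ef(q)/\pi$.

**Lemma 10** *For $t\ge2$ define*
$$L(t)=\min_{1\le v\le t-1}\frac{G(v)}{t-v},\qquad U(t)=\frac{G(1)+(t-2)G(t)}{t-1}.$$
*Then $U$ is strictly decreasing, and every task satisfies $L(T)\le I\le U(T)$.*

**Proof** We have $U(t)=G(1)-(G(1)-G(t))\frac{t-2}{t-1}$, and $G(1)-G(t)$ is positive and non-decreasing. So $U$ is strictly decreasing.

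Convexity on $[1,T]$ and monotonicity beyond $T$ give, for all $v\ge1$,
$$G(v)\le G(T)+(G(1)-G(T))\frac{(T-v)^+}{T-1}.$$
Put $v=1/q$, multiply by $q$ and take expectations. Using $\mathbb Eq\le\pi$ and (10), we obtain $I\le U(T)$.

Let $p$ and $r$ be the precision and recall of the classifier in Lemma 1, so that $T=1/p+1/r$. The event $\{q>1/T\}$ has probability $\pi r/p$, and the mean of $q$ on it is $p$. Since $f\ge0$, Jensen's inequality gives $I\ge rG(1/p)$. With $v=1/p$ we have $r=1/(T-v)$ and $1\le v\le T-1$. Hence $I\ge L(T)$. ■

Now let $M>2$ and $1<K<M/2$. Put $\varepsilon=1/(M-1)$ and $C=M/K$, and define
$$\ell_1(v)=\varepsilon(C-v),\qquad\ell_2(v)=1-\frac{(1-\varepsilon)(v-1)}{C-2},\qquad\Gamma(v)=\frac{(K-1)v}{(v-K)(v-2)}.$$

**Lemma 11** *Suppose that a convex combination $\ell$ of $\ell_1$ and $\ell_2$ satisfies $\ell\le\Gamma$ on $[2K,M]$. Let $\tau$ be the zero of $\ell$, let $B=\max\{2,\tau/K\}$, and put*
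$$G(v)=\max\Big\{0,\ \ell(v),\ \frac{B-v}{B-1}\Big\}.\tag{12}$$
*Then $R(h_G,\boldsymbol\pi)\le K$ for every $m$ and every prior with $(1+\pi)/\pi_{\max}\le M$.*

**Proof** Both lines are decreasing and take the value $\varepsilon$ at $C-1$. Also $\ell_1(1)\le1=\ell_2(1)$. Consequently
$$\ell\ge\ell_1\text{ on }[1,C-1],\qquad\tau\le C,\qquad G(1)=1.$$
We shall twice use the following fact. For $v\ge1$ the function $x\mapsto(x-v)/(Kx-1)$ is increasing on $[1,\infty)$, so
$$\ell_1(v)=\frac{C-v}{KC-1}\ge\frac{x-v}{Kx-1}\qquad\text{for }1\le x\le C.\tag{13}$$

*Step 1: $G\le\Gamma$ on $[2K,M]$.* Only the third term of (12) needs checking, and only for $2K\le v<B$. Then $B=\tau/K$, so $2K\le Kv<\tau\le C$. In particular $K\le C-1$. By (13) with $x=Kv$,
$$\ell(K)\ge\ell_1(K)\ge\frac{K(v-1)}{K^2v-1}.$$
It follows that
$$\frac{B-v}{B-1}=\frac{\ell(Kv)}{\ell(K)}\le\Gamma(Kv)\,\frac{K^2v-1}{K(v-1)}=\Gamma(v)\,\frac{(v-K)(v-2)(v-K^{-2})}{(v-1)^2(v-2/K)}.$$
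The last fraction is at most $1$, because
$$(v-2)(v-K^{-2})\le(v-1/K)(v-2/K),\qquad(v-K)(v-1/K)\le(v-1)^2 .$$
In these two inequalities the right side exceeds the left by $v(2K-1)(K-1)/K^2$ and $v(K-1)^2/K$, respectively.

*Step 2: $U(Kt)\le L(t)$ for $2\le t\le C$.* Suppose first that $t\le B$. For $v\ge1$ we have $G(v)\ge\frac{B-v}{B-1}\ge\frac{t-v}{t-1}$, so $L(t)\ge1/(t-1)$. By Step 1,
$$U(Kt)\le\frac{1+(Kt-2)\Gamma(Kt)}{Kt-1}=\frac1{t-1}.$$
Suppose next that $t>B$. Then $Kt>\max\{\tau,B\}$, so $G(Kt)=0$ and $U(Kt)=1/(Kt-1)$. For $1\le v\le t-1$, (13) gives $G(v)\ge\ell_1(v)\ge(t-v)/(Kt-1)$. Hence $L(t)\ge1/(Kt-1)$.

*Step 3: conclusion.* Let $H(Q)\le H(P)$ and $t=T(P)$. If $t\ge C$, then $T(Q)\le M\le Kt$ by (10). Otherwise Lemma 10 and Step 2 give
$$U(T(Q))\ge I(Q)\ge I(P)\ge L(t)\ge U(Kt).$$
Since $U$ is strictly decreasing, again $T(Q)\le Kt$. ■

**Proof of Theorem 8** Let $M=1+1/\pi$ and $K=\Lambda(M)$. By Lemma 9 in case (i), every $h$ has $R\ge K$.

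For $2<v<M$ and small $g>0$, we have $t_1<v$, $t_2<M$ and $t_3<2+(M-1)(1-\varepsilon)=M$. So $K>1$. Since always $t_3\ge3-\varepsilon>2$, we also have $K<M/2$.

For $v\in[2K,M]$ and $0\le g<1$, rearranging the definitions gives
$$\frac v{t_1}>K\iff g>\Gamma(v),\qquad\frac M{t_2}>K\iff g<\ell_1(v),\qquad\frac M{t_3}>K\iff g<\ell_2(v).$$
By (9), these three conditions never hold together. As $\Gamma(v)>0$ and $\ell_2(v)<1$, it follows that $\min\{\ell_1,\ell_2\}\le\Gamma$ on $[2K,M]$.

On this interval $\Gamma$ is convex, being a product of the positive, decreasing, convex functions $v/(v-K)$ and $(K-1)/(v-2)$. So $\alpha\ell_1(v)+(1-\alpha)\ell_2(v)-\Gamma(v)$ is continuous, affine in $\alpha\in[0,1]$ and concave in $v\in[2K,M]$. For such a function $\min_\alpha\max_v=\max_v\min_\alpha$ (Sion, 1958), and the right side is at most $0$. Thus some convex combination $\ell$ satisfies $\ell\le\Gamma$ on $[2K,M]$.

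Lemma 11 now gives $R(h_G,\boldsymbol\pi)\le K$. By (12), $h_G$ is the minimum of three affine functions of $\eta$. ■

### 7.3 The Cube-Root Law

The next theorem estimates the optimal ratio and gives a closed-form entropy that is within $1$ of it.

**Theorem 12** *Let $m\ge1$ and $\kappa=(4\pi_{\max})^{-1/3}$, and define*
$$h^*(\eta)=1-\eta_0-\max\Big\{0,\ \frac{4\kappa q-1}{4\kappa-1},\ \frac{4\kappa(\kappa+1)q-1}{4\kappa(\kappa+1)^2-1}\Big\}.\tag{14}$$
*If $\pi^3\le2\pi_{\max}^2$, then*
$$\kappa\le\inf_hR(h,\boldsymbol\pi)\le R(h^*,\boldsymbol\pi)\le\kappa+1 .$$
*The condition holds whenever $\pi\le2/m^2$, and so for every two-class prior.*

**Proof** The last sentence follows from $\pi_{\max}\ge\pi/m$. The condition is equivalent to $2\kappa^2\pi\le1$. Note also that $\kappa>1/2$.

For the upper bound take $K=\kappa+1$ and $M=4\kappa K^2$, so that $C=4\kappa K>2K$. Then $(1+\pi)/\pi_{\max}=4\kappa^3(1+\pi)\le M$. For every $v$,
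$$(v-2)(C-v)\le\tfrac14(C-2)^2=\kappa M-(C-1)\le\kappa(M-1).$$
Hence $\ell_1(v)\le\kappa/(v-2)\le\Gamma(v)$ on $[2K,M]$. Lemma 11 applies with $\ell=\ell_1$, $\tau=C$ and $B=4\kappa$, and $h_G$ is the function (14).

For the lower bound we may assume $\kappa>1$. Apply Lemma 9 in case (ii), with $M=4\kappa^3$, $v=2\kappa^2$ and $g=\varepsilon v\in[\varepsilon,1)$. Then $t_2=2v=M/\kappa$. Since $g\ge1/(2\kappa)$,
$$(2\kappa-1)\big(1+(v-2)g\big)\ge(2\kappa-1)\Big(1+\frac{\kappa^2-1}\kappa\Big)=v-1+\frac{(\kappa-1)^2}\kappa\ge v-1 .$$
So $t_1\le2\kappa=v/\kappa$, and $R\ge\kappa$ for every $h$. ■

## 8. Implications for Feature Selection

We now compare the optimal measure with two familiar ones.

### 8.1 Infomax Is Nearly the Worst Possible Rule

For two classes, (5) shows that every $h$, even a constant one, has $R\le(1+\pi)/(2\pi)$. Shannon's entropy improves on this by at most a logarithmic factor.

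**Proposition 13** *Let $m=1$, $\pi\le0.15$ and $\lambda=\ln(1/\pi)$. Then*
$$R(h_{\rm bin},\boldsymbol\pi)\ge\frac1{\pi(\lambda+2)\exp(1+\pi)}.$$

**Proof** The function $k(\eta)=h_{\rm bin}(\eta)/\eta$ satisfies $\ln(1/\eta)+1-\eta\le k(\eta)\le\ln(1/\eta)+1$.

Put $\theta=\pi\exp(1+\pi)\le1/2$. Let $Q$ be the task $Q_1$ of Lemma 9 in case (i), with $v=1/\theta$. Its posteriors are $0$, $\theta$ and $1$. We have $\overline{\rm FSC}(Q)=2\theta$ and $H(Q)\le\pi k(\theta)\le\pi(\lambda-\pi)$.

Let $P$ give posterior $1$ to a fraction $r=1/(\lambda+1-\pi)$ of the positive objects, and a common posterior $\eta'\le\pi$ to all other objects. Then
$$H(P)=(1-r)\pi k(\eta')\ge(1-r)\pi(\lambda+1-\pi)=\pi(\lambda-\pi)\ge H(Q).$$
Finally $\overline{\rm FSC}(P)\ge2r/(1+r)\ge2/(\lambda+2)$. ■

**Example 1** Let $\pi=10^{-4}$. Infomax can select a feature whose optimal F-score is $328$ times smaller than that of a rejected feature. The entropy (14) never loses a factor of more than $14.6$, and no measure can guarantee a factor below $13.5$.

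### 8.2 Guarantees That Hold for Every Prior

Call a function $\psi$ a *guarantee* if, for every two-class prior, there is a function $h$ such that all tasks $P,Q$ with that prior satisfy
$$H(Q)\le H(P)\ \Longrightarrow\ \overline{\rm FSC}(Q)\ge\psi\big(\overline{\rm FSC}(P)\big).$$

Apply Lemma 10 to $G(v)=1/(v+s)$, where $s\ge0$. For two classes, $h_G$ is then proportional to $\eta(1-\eta)/(1+s\eta)$. This is the Gini index when $s=0$, and the asymmetric entropy of Marcellin et al. (2006) in general. Since $(v+s)(t-v)\le(t+s)^2/4$, we get
$$\frac4{(T+s)^2}\le I\le\frac{2+s}{(1+s)(T+s)}.$$
For $s=0$ this reads $\overline{\rm FSC}^{\,2}\le\mathbb Eq^2/\pi\le\overline{\rm FSC}$, an analogue of the bounds of Devijver (1974) for the error rate. If $I(Q)\ge I(P)$ and $F=\overline{\rm FSC}(P)$, the two inequalities give
$$\overline{\rm FSC}(Q)\ge\frac2{T(Q)+s}\ge\frac{8(1+s)}{(2+s)(2+sF)^2}\,F^2.\tag{15}$$
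This holds for every $m$ and every prior. Taking $s=0$, and then letting $s$ grow, proves the positive statements of the next theorem. The converse is proved in Appendix B.

**Theorem 14** *The Gini index gives the guarantee $\psi(F)=F^2$. Moreover,*
$$\sup_{\psi\text{ a guarantee}}\ \liminf_{F\to0}\frac{\psi(F)}{F^2}=2 .$$
*In particular, no guarantee has the form $cF^\gamma$ with $c>0$ and $\gamma<2$.*

## 9. Conclusion and Future Work

Theorems 4, 5 and 6 carry the three bounds of Zhao et al. (2013) to any number of classes. Theorem 8 identifies, for each two-class prior, an entropy that gives the narrowest monotone bounds on the optimal F-score. For feature selection, the entropy (14) is nearly optimal in the worst case when the prior is known. The Gini index needs no knowledge of the prior and has the best possible exponent.

Some cases are not covered. Theorem 4 assumes that the cost depends only on the true class. For several positive classes, the optimal ratio is determined only to within $1$, and only when $\pi^3\le2\pi_{\max}^2$. We have also measured the loss in F-score by a ratio, and the best entropy for the additive loss remains to be found.

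## Appendix A. Proof of Corollary 7

(a) For a feasible $w$ in (7), the numbers $\omega_\eta=w_\eta(1-\eta_0)/\pi$ form a probability vector on $V_\theta\setminus\{\mathbf a_0\}$. Represent each such $\eta$ by the point $[q(\eta),\,h(\eta)/(1-\eta_0)]$. The $\omega$-mean of these points is $[F,H/\pi]$.

The posterior $\mathbf u_k$ gives the point $[1/k,\ln k]$, and all the others have abscissa $\theta$. Since $h(\eta)\ge(1-\eta_0)\ln(1/q)$, every point lies on or above the graph of the convex function $-\ln$.

Let $F>1/m$, and choose $k<m$ with $1/(k+1)\le F\le1/k$. Then $1/\theta\ge2k\ge k+1$, so $\mathbf u_k,\mathbf u_{k+1}\in V_\theta$. No abscissa lies strictly between $1/(k+1)$ and $1/k$. All points are thus on or above the line through the points of $\mathbf u_k$ and $\mathbf u_{k+1}$, which gives $H\ge\pi\phi(F)$. Equality is attained with total weight $\pi$ on these two posteriors and weight $1-\pi$ on $\mathbf a_0$.

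Let $F\le1/m$. Then $n=m$ and $\mathbf b$ is absent. The ordinate of $\mathbf a_k$ is
$$\ln\frac1\theta-\frac{(1-k\theta)\ln(1-k\theta)}{k\theta}.$$
It decreases with $k$, because $-(1-z)\ln(1-z)$ is concave and vanishes at $0$. The line through the points of $\mathbf a_m$ and $\mathbf u_m$ lies on or above $-\ln$ at $\theta$ and meets it at $1/m$. So it lies below $-\ln$ to the right of $1/m$, and all points are on or above it.

The mean abscissa $F$ is obtained on this line with
$$\omega_{\mathbf a_m}=\frac{1-2m\theta}{1-m\theta},\qquad\omega_{\mathbf u_m}=\frac{m\theta}{1-m\theta}.$$
As $h(\mathbf a_m)=h_{\rm bin}(m\theta)+m\theta\ln m$, this gives the stated value. The corresponding weights $w$ sum to $\pi(1-m\theta)/(m\theta)$, which is at most $1$ by (5). The rest goes to $\mathbf a_0$.

(b) Let $F\le2/(2m+1)$. By (5), $\pi\le s\le m/(m+1)$. Hence
$$H\le h_{\rm bin}(\pi)+\pi\ln m\le h_{\rm bin}(s)+s\ln m.$$
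The featureless task at $(1-s;s/m,\dots,s/m)$ attains this value and has F-score $F$.

Let $2/(2m+1)\le F<1$, and let $\pi$ vary in (8). We are then maximizing $H(\mathsf y|\mathsf d)$ over all joint laws of $\mathsf y$ and a binary variable $\mathsf d$, subject to $\mathbb E\,\xi_{\mathsf d}(\mathsf y)\ge0$, where
$$\xi_0=(0;-\theta,\dots,-\theta),\qquad\xi_1=(-\theta;1-2\theta,-2\theta,\dots,-2\theta).$$
This is a concave program, and the constraint can hold strictly since $\theta<1/2$. By Lagrange duality and the identity $\max_\eta[h(\eta)+\langle\eta,z\rangle]=\ln\sum_y\exp z_y$, its value is
$$\min_{\lambda\ge0}\ \max_{d\in\{0,1\}}\ \ln\sum_y\exp(\lambda\xi_d(y)).$$
The substitution $x=\exp(-\lambda\theta)$ gives the stated expression, which is positive.

A maximizer has $\Delta(\theta)\ge0$. The featureless task with uniform prior has the largest possible $H$ and F-score $2/(2m+1)$, so it has $\Delta(\theta)\le0$. A mixture of the two has $\Delta(\theta)=0$ and entropy at least the stated value. Its entropy is positive, so it has $\pi>0$, and by Lemma 1 its F-score is $F$. ■

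## Appendix B. Proof of the Converse in Theorem 14

Suppose that a guarantee satisfies $\psi(F)>cF^2$ for all $F\le F_1$, where $c>2$ and $F_1>0$. Choose $v_0>\max\{c,1/F_1\}$ so large that $\frac c2\cdot\frac{v_0-2}{v_0-1}\ge1$. Put $v_{i+1}=2v_i^2/c$, so that $v_{i+1}>2v_i$. Fix an integer $n\ge v_1+1$, and let $M=v_n$ and $\pi=1/(M-1)$. Let $h$ realize the guarantee for this prior. Then
$$T(P)=2v_i\ \text{ and }\ T(Q)\ge v_{i+1}\quad\Longrightarrow\quad H(P)<H(Q).\tag{16}$$

The tasks of Section 7.1, case (i), have $H(\mathcal T_v(a,b))=H_0-a\gamma(1)-b\gamma(v)$. Here $H_0$ does not depend on $a$, $b$ or $v$, and
$$\gamma(v)=\pi M\big(h(1/M)-h(0)\big)-\pi v\big(h(1/v)-h(0)\big),\qquad\gamma(M)=0 .$$
We use the tasks
$$P'=\mathcal T_{v_0}\Big(\frac1{2v_0-1},0\Big),\qquad P_i=\mathcal T_{v_i}\Big(0,\frac1{v_i}\Big)\ \ (i<n),\qquad Q_i=\mathcal T_{v_i}\Big(\frac1{v_i-1},\frac{v_i-2}{v_i-1}\Big)\ \ (i\le n).$$
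By (11), their values of $T$ are $2v_0$, $2v_i$ and $v_i$.

Apply (16) to $P'$ and $\mathcal T_{v_0}(\pi,0)$, which has $T=M$. Since $1/(2v_0-1)>\pi$, this gives $\gamma(1)>0$. Rescale $h$ so that $\gamma(1)=1$. Applying (16) to $P'$ and $Q_1$ then gives
$$\frac{1+(v_1-2)\gamma(v_1)}{v_1-1}<\frac1{2v_0-1}<1,$$
so $\gamma(v_1)<1$.

Next apply (16) to $P_i$ and $Q_{i+1}$, for $1\le i<n$:
$$\frac{\gamma(v_i)}{v_i}>\frac{1+(v_{i+1}-2)\gamma(v_{i+1})}{v_{i+1}-1}.$$
Put $A_i=v_i\gamma(v_i)$ and multiply by $v_i^2=cv_{i+1}/2$. We obtain
$$A_i>\frac c2\cdot\frac{v_{i+1}}{v_{i+1}-1}+\frac c2\cdot\frac{v_{i+1}-2}{v_{i+1}-1}\,A_{i+1}.$$
By the choice of $v_0$, the right side is at least $1+A_{i+1}$ whenever $A_{i+1}\ge0$. Since $A_n=0$, downward induction gives $A_1\ge n-1\ge v_1$. This contradicts $\gamma(v_1)<1$. ■
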